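# An elementary proof of the truncation bound for amortized low-rank hyperparameter marginalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the error made when a low-rank approximation, computed with one reference prior, is reused for all hyperparameters of a linear Gaussian inverse problem. Reilly and Stadler bounded the resulting log-determinant error by comparing three spectra through Weyl's inequalities. We give a proof of a few lines that compares no eigenvalues. It rests on two facts: a determinant is affine along a rank-one direction, and a positive semidefinite matrix has nonnegative determinant. The argument also removes the term $r\hat\lambda_{r+1}$ from their estimate, and the bound it gives is attained for every reference spectrum and every rank.

## 1. Introduction

In a hierarchical linear Gaussian inverse problem, each evaluation of the hyperparameter marginal involves the determinant of a posterior precision matrix. When the forward map is a PDE solve, this determinant is usually computed from a low-rank approximation adapted to the prior, which changes whenever the shape of the prior does. Reilly and Stadler [7] instead compute one approximation, adapted to a weakest prior, and reuse it. Their main theorem shows that the discarded eigenvalues of this single computation control the log-determinant error for all hyperparameters. We begin by defining that error.

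### 1.1. Problem statement

Consider observations $y=Am+\varepsilon$ with $A\in\mathbb R^{q\times n}$. Let $M\in\mathbb R^{n\times n}$ be a symmetric positive definite mass matrix, and write $F^\sharp:=M^{-1}F^\top$ for a matrix $F$ with $n$ columns. We denote determinants by $|\cdot|$, and $X\preceq Y$ means that $Y-X$ is symmetric positive semidefinite.

Given hyperparameters $\theta$, the noise and the parameter are independent Gaussians with precisions $\sigma^{-2}P$ and $\delta^2R^\sharp R$. The scalars $\sigma,\delta>0$ and the invertible matrix $R\in\mathbb R^{n\times n}$ may depend on $\theta$ in any way. The matrix $A$ and the symmetric positive definite matrix $P$ are fixed. The posterior precision is

$$
Q_{\rm post}=\delta^2R^\sharp R+\sigma^{-2}A^\sharp PA. \tag{1.1}
$$

The negative logarithm of the marginal $\pi(\theta|y)$ contains the term $\frac12\log|Q_{\rm post}|$. Replacing $Q_{\rm post}$ by the approximation $\hat Q_{{\rm post},r}$ of subsection 2.1 introduces in this term the error

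$$
e_1(r,\theta):=\frac12\log\frac{|Q_{\rm post}|}{|\hat Q_{{\rm post},r}|}. \tag{1.2}
$$

The task is to bound $e_1$ uniformly in $\theta$.

### 1.2. Related literature

Low-rank approximation of the prior-preconditioned precision update is developed in [3, 9]. In that setting the preconditioner is the actual prior, so the exact and truncated precisions diagonalize together and the error can be read off from the eigenvalues. Analyses of this case for hyperparameter estimation appear in [4, 11]. With a reference prior, the reference eigenbasis need not diagonalize the actual prior. The authors of [7, Theorem 4.1] deal with this by comparing the spectra of the exact, truncated and reference updates.

The closest earlier estimate that we know comes from optimal experimental design. Alexanderian and Saibaba [1] freeze a low-rank approximation of the forward map and bound the log-determinant error uniformly over observation weights. Their argument uses the classical inequality

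$$
|I+X+Y|\le|I+X|\,|I+Y|,\qquad X,Y\succeq0, \tag{1.3}
$$

for which see [8] and [6, Theorem 2.5], where it is credited to Grothendieck. Their prior is fixed, but their argument transfers to the present problem if $\hat R(R^\top R)^{-1}\hat R^\top$ is treated as the weight matrix, with $\hat R$ the reference factor defined below. In Gaussian process regression, a related log-determinant error is bounded by the trace of the discarded part; see, e.g., [2].

Two devices in our proof are also old. Telescoping a determinant over rank-one updates is standard, and each factor is normally evaluated by the matrix determinant lemma, as in [10, Section 7.1]. Subtracting a rank-one matrix while preserving semidefiniteness occurs in the textbook proof of Oppenheim's inequality [5, Section 7.8].

### 1.3. Contributions and limitations

We prove [7, Theorem 4.1] under its original hypotheses, without using any of the results cited above. The idea is that the hypothesis lets us give any discarded mode the *negative* weight $-\sigma^2\delta^2$ without making the determinant negative. Since the determinant is affine in that weight, this limits how fast it can grow for positive weights. The resulting estimate is stronger than the original one and is sharp.

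The contribution is the proof. We claim no new matrix inequality, since the sharper estimate also follows by adapting [1]. Like the original theorem, ours concerns the log-determinant term and assumes exact reference eigenpairs. Our comparison is with the original text of [7]. There is a revision dated December 30, 2026, whose Section 4 we have not seen.

## 2. Preliminaries

We recall the approximation, write it as a sum of rank-one terms, and state the two properties of determinants that we need.

### 2.1. Weakest prior-preconditioned precision update (WP)

Fix a reference precision $\hat R^\sharp\hat R$, with $\hat R\in\mathbb R^{n\times n}$ invertible and independent of $\theta$. The update preconditioned by it is symmetric positive semidefinite, so

$$
(\hat R^\sharp)^{-1}A^\sharp PA\hat R^{-1}
=\hat R^{-\top}A^\top PA\hat R^{-1}
=\sum_{i=1}^n\hat\lambda_i\hat v_i\hat v_i^\top \tag{2.1}
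$$

with orthonormal $\hat v_i$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$. Set $\hat\lambda_{n+1}:=0$. For $0\le r\le n$, the WP approximation of [7] is

$$
\hat Q_{{\rm post},r}:=\delta^2R^\sharp\Big(I+\frac1{\sigma^2\delta^2}(R^\sharp)^{-1}\hat R^\sharp\Big(\sum_{i=1}^r\hat\lambda_i\hat v_i\hat v_i^\top\Big)\hat RR^{-1}\Big)R. \tag{2.2}
$$

Put

$$
s:=\sigma^2\delta^2,\qquad u_i:=\hat R^\top\hat v_i,\qquad S_j:=sR^\top R+\sum_{i=1}^j\hat\lambda_iu_iu_i^\top\quad(0\le j\le n).
$$

Each $S_j$ is symmetric positive definite. Multiplying out (2.2) gives $\sigma^2M\hat Q_{{\rm post},r}=S_r$, while (1.1) and (2.1) give $\sigma^2MQ_{\rm post}=S_n$. Hence

$$
e_1(r,\theta)=\frac12\log\frac{|S_n|}{|S_r|}=\frac12\sum_{i=r+1}^n\log\frac{|S_i|}{|S_{i-1}|}. \tag{2.3}
$$

### 2.2. Two properties of determinants

**(D1)** A positive semidefinite matrix has nonnegative determinant, and a positive definite matrix has positive determinant.

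**(D2)** For a square matrix $S$ and a vector $u$, the function $t\mapsto|S+tuu^\top|$ is affine.

To see (D2), expand the determinant by linearity in its columns. Every term of degree at least two in $t$ has two columns that are multiples of $u$, and so vanishes.

## 3. Truncation error of the amortized approximation

We first prove the bound, then show that it is sharp and compare the proof with the alternatives.

### 3.1. Error bound

Inequality (3.3) below is [7, Theorem 4.1], and (3.2) is its sharp form.

**Theorem 3.1.** *For every $0\le r\le n$ and every $\theta$ such that*

$$
\hat R^\top\hat R\preceq R^\top R, \tag{3.1}
$$

*we have*

$$
0\le e_1(r,\theta)\le\frac12\sum_{i=r+1}^n\log\Big(1+\frac{\hat\lambda_i}{\sigma^2\delta^2}\Big). \tag{3.2}
$$

*In particular, if (3.1), $\sigma\ge\sigma_{\min}>0$ and $\delta\ge\delta_{\min}>0$ hold throughout the support of the hyperprior, then on that support*

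$$
e_1(r,\theta)\le\frac1{2\sigma^2\delta^2}\Big(r\hat\lambda_{r+1}+\sum_{i=r+1}^n\hat\lambda_i\Big)\le\frac1{2\sigma_{\min}^2\delta_{\min}^2}\Big(r\hat\lambda_{r+1}+\sum_{i=r+1}^n\hat\lambda_i\Big), \tag{3.3}
$$

*and the same holds with $r\hat\lambda_{r+1}$ deleted.*

*Proof.* Fix $r<i\le n$. Since $\hat v_i$ is a unit vector, $\hat v_i\hat v_i^\top\preceq I$. Together with (3.1), this gives

$$
s\,u_iu_i^\top\preceq s\,\hat R^\top\hat R\preceq s\,R^\top R\preceq S_{i-1}.
$$

Thus $S_{i-1}+tu_iu_i^\top\succeq0$ for all $t\ge-s$. By (D1) and (D2), there is a number $c_i$ such that

$$
\frac{|S_{i-1}+tu_iu_i^\top|}{|S_{i-1}|}=1+c_it\ge0\qquad\text{for all }t\ge-s.
$$

Taking $t=-s$ shows $c_i\le1/s$, and letting $t\to\infty$ shows $c_i\ge0$. At $t=\hat\lambda_i$ we therefore get

$$
1\le\frac{|S_i|}{|S_{i-1}|}\le1+\frac{\hat\lambda_i}{s}.
$$

Inserting this in (2.3) proves (3.2). The remaining claims follow from $\log(1+x)\le x$, $r\hat\lambda_{r+1}\ge0$ and $s\ge\sigma_{\min}^2\delta_{\min}^2$. $\square$

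The upper bound in (3.2) cannot be lowered using only $r$, $\sigma\delta$ and the reference spectrum. Indeed, take $R=\hat R$ and let $U$ be the invertible matrix with columns $u_i$. Then $UU^\top=R^\top R$, so

$$
S_j=U\operatorname{diag}(s+\hat\lambda_1,\dots,s+\hat\lambda_j,s,\dots,s)\,U^\top.
$$

Hence $|S_i|/|S_{i-1}|=1+\hat\lambda_i/s$ for every $i$, and equality holds. For fixed $\sigma\delta$, reusing the approximation with a stronger prior thus never produces a larger log-determinant error than using it with the prior for which it was computed.

The theorem also covers the unpreconditioned variant of [7], which is the case $\hat R^\top\hat R=M$.

### 3.2. Comparison of arguments

Table 1 lists what each route needs once the approximation has been defined. Its middle three rows are our adaptations of arguments written for other problems.

**Table 1.** Ingredients and conclusions of five routes to the bound. All sums run over $r<i\le n$.

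| Route | Matrix facts used | Bound on $2e_1$ |
|---|---|---|
| Original proof [7] | Weyl's perturbation inequality; Weyl's monotonicity theorem; a product bound for the largest eigenvalue; equality of the spectra of $XY$ and $YX$ | $(r\hat\lambda_{r+1}+\sum\hat\lambda_i)/s$ |
| Frozen approximation, after [1] | Inequality (1.3); Sylvester's determinant identity; monotonicity of the determinant under $\preceq$ | $\sum\log(1+\hat\lambda_i/s)$ |
| Trace estimate, after [2] | Symmetrization by a matrix square root; the log-determinant–trace inequality; reversal of $\preceq$ under inversion | $\sum\hat\lambda_i/s$ |
| Rank-one updates, after [10] | (D1); the matrix determinant lemma; reversal of $\preceq$ under inversion | $\sum\log(1+\hat\lambda_i/s)$ |
| Subsection 3.1 | (D1); linearity of the determinant in each column | $\sum\log(1+\hat\lambda_i/s)$ |

The original proof allows each of the $r$ retained eigenvalues to shift by as much as $\hat\lambda_{r+1}$, which produces the extra term, and then needs a second argument for the tail. In subsection 3.1, the retained modes enter only through $S_{i-1}\succeq sR^\top R$.

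The usual rank-one argument is the nearest to ours. It first identifies the slope as $c_i=u_i^\top S_{i-1}^{-1}u_i$ and then estimates the inverse. Evaluating the determinant at $t=-s$ replaces both steps, because it bounds the slope without computing it.

## 4. Conclusions and discussion

The weakest-prior bound comes down to a statement about straight lines: an affine function that equals $1$ at $0$ and is nonnegative at $-s$ has slope at most $1/s$. Applying it once for each discarded mode gives the theorem of Reilly and Stadler in sharp form. For the choice of rank, it shows that

$$
\sum_{i>r}\hat\lambda_i\le2\tau\,\sigma_{\min}^2\delta_{\min}^2
$$

guarantees $0\le e_1(r,\theta)\le\tau$ on the whole support of the hyperprior. The additional error from computing the reference eigenpairs with a randomized method requires a separate analysis.
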